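\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\nx}{{\bigcirc}}

\title{Many-Valued Coalgebraic Modal Logic: Optimal Bounds for the Finite Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the filtration bound of Lin and Liau can be improved. In their $k$-valued coalgebraic modal logics, a satisfiable formula with $n$ distinct subformulas has a model with $O(k^n)$ states. Fix any of their finite algebras of truth values, with $k\geq 2$. For the box or the diamond over crisp Kripke frames, we show that the worst-case size of a smallest model is $k^{n-(1+o(1))n/\log_k n}$. This includes the classical logic K. For an arbitrary functor with modalities of arity at most $r$, we improve the bound to $O(k^{n-\log_r n})$ if $r\geq 2$, and to $O(k^{n-2\sqrt n-\frac12\log_2 n})$ if $r=1$. We construct logics that attain these two bounds up to a constant factor, with a finite signature for $r\geq2$ and a countable one for $r=1$.
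\end{abstract}

\section{Introduction}
In coalgebraic modal logic, a set functor specifies a type of transition system and predicate liftings specify the modalities~\cite{pattinson}. A single construction can then establish a property for many logics. The finite model property is an example. Schr\"oder~\cite{schroder} gave a general construction of models of exponential size, and Schr\"oder and Pattinson~\cite{shallow} obtained shallow models with polynomial branching for logics with small one-step models.

Many-valued modal logics over residuated lattices~\cite{bou} also have a semantics by predicate liftings~\cite{bd}. For three families of finite algebras, Lin and Liau~\cite{ll} derived completeness from one-step completeness. They also proved by filtration that a satisfiable formula of size $n$ in a $k$-valued logic has a model with $O(k^n)$ states. Their proof works when $n$ is the number of distinct subformulas, and we use this measure. Later work has treated completeness and expressivity over semi-primal algebras~\cite{kpt}, as well as dynamic logics~\cite{hp}.

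It is not clear from the filtration argument whether the base $k$ is needed, or whether any logic needs $k^n$ states. Exponential lower bounds for the classical logic K are well known~\cite{hm,bdv}. They come from formulas that force binary trees, as in~\cite{ladner}. However, these formulas spend several subformulas on each doubling of the model, so they do not reach the base $2$. In the other direction, Alpay and Ba\c{s}aran~\cite{ab} found by exhaustive search that the filtration bound is very loose for small formulas. We are not aware of an earlier determination of the optimal base, even for K.

We show that the base $k$ is optimal already for Kripke models, but that no logic of bounded arity needs $\Omega(k^n)$ states. We also determine how much can be saved. Let $F(n)$ be the worst-case size of a smallest model of a satisfiable formula with at most $n$ distinct subformulas. For every algebra considered in~\cite{ll}, with $k\geq2$ elements, our results are as follows.
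\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Logic & $n-\log_k F(n)$\\
\hline
$\Box$ or $\Diamond$ over crisp Kripke frames & $(1+o(1))\,n/\log_k n$\\
Probabilistic threshold modalities & $(1+o(1))\,n/\log_k n$\\
Worst case for unary modalities & $2\sqrt n+\frac12\log_2 n+O(1)$\\
Worst case for finitely many unary modalities & $\Theta(\sqrt n)$\\
Worst case for arity at most $r$, where $r\geq2$ & $\log_r n+O(1)$\\
\hline
\end{tabular}
\end{center}
The last line is attained with four modalities.

The upper bounds come from filtrating separately at each modal depth. Stratification by depth is a familiar device~\cite{psv,shallow}. Our contribution to this part is to count how many subformulas can occur at one depth. For the lower bounds, almost every subformula must carry an independent truth value. Over Kripke frames, we store these values in chains $p,\Box p,\Box^2p,\ldots$. Such a chain can corrupt a stored value in only one direction, so a single checksum protects all the values. This use of a checksum is taken from Berger's codes for asymmetric channels~\cite{berger}.

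Section~\ref{sec2} fixes the definitions, and Section~\ref{sec3} proves the general upper bounds. Section~\ref{sec4} treats Kripke and probabilistic models. Section~\ref{sec5} constructs the logics that attain the general bounds. Section~\ref{sec6} lists the questions that remain.

\section{Preliminaries on Many-Valued Coalgebraic Modal Logic}\label{sec2}
\subsection{Syntax and semantics}
An {\em FL$_{ew}$-algebra} is a bounded lattice $\langle A,\vee,\wedge,0,1\rangle$ with a commutative monoid operation $\odot$ with unit $1$ and an operation $\to$ such that $a\odot b\leq c$ iff $b\leq a\to c$. We fix such an algebra with $k$ elements, $2\leq k<\infty$. For $a\in A$, let $\tau_a$ and $\upsilon_a$ be the characteristic functions of $\{a\}$ and $\{x\mid x\geq a\}$. As in~\cite{ll}, the propositional language has $\bot,\top,\vee,\wedge,\odot,\to$, and we are in one of three cases:
\begin{itemize}
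\item the algebra is the $k$-element {\L}ukasiewicz chain;
\item the language also has $\Delta=\tau_1$ and a constant for each element of $A$;
\item the language also has all $\tau_a$ and $\upsilon_a$.
\end{itemize}
In each case, every $\tau_a$ is expressed by a fixed formula in one variable~\cite[Section~2]{ll}. We write $\neg\varphi$ for $\varphi\to\bot$. The connectives $\vee,\wedge,\to,\neg$ act classically on $\{0,1\}$, and $a\to b=1$ iff $a\leq b$.

\begin{defn}
An $r$-ary {\em predicate lifting} for a functor $T:\mathsf{Set}\to\mathsf{Set}$ is a family of maps $\lambda_X:(A^X)^r\to A^{TX}$ that is natural, i.e.,
\[\lambda_Y(f_1,\ldots,f_r)(Tg(\delta))=\lambda_X(f_1\circ g,\ldots,f_r\circ g)(\delta)\]
for all $g:X\to Y$, $f_i:Y\to A$ and $\delta\in TX$. A {\em signature} $\Lambda$ is a set of predicate liftings for $T$.
\end{defn}
Formulas are built from countably many variables by the propositional connectives and by forming {\em modal formulas} $\lambda(\varphi_1,\ldots,\varphi_r)$, where $\lambda\in\Lambda$ is $r$-ary.

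\begin{defn}
A {\em $T$-model} $\langle S,\sigma,V\rangle$ consists of a nonempty set $S$, a map $\sigma:S\to TS$, and a map $V(p):S\to A$ for each variable $p$. The value $\norm{\varphi}:S\to A$ is defined by $\norm{p}=V(p)$, by applying connectives pointwise, and by
\[\norm{\lambda(\varphi_1,\ldots,\varphi_r)}(s)=\lambda_S(\norm{\varphi_1},\ldots,\norm{\varphi_r})(\sigma(s)).\]
A formula {\em holds} at $s$ if its value there is $1$. A {\em model of $\varphi$} is a $T$-model with a state at which $\varphi$ holds, and $\varphi$ is {\em satisfiable} if it has a model.
\end{defn}
We abbreviate $V(p)(s)$ to $p(s)$. A formula is {\em crisp} if it only takes the values $0$ and $1$. The next two examples are among those in~\cite{ll}.

\begin{eg}\label{egK}
Let $T$ be the powerset functor $\mathcal P$, and call the elements of $\sigma(s)$ the successors of $s$. Put $\Box(f)(X)=\bigwedge_{x\in X}f(x)$ and $\Diamond(f)(X)=\bigvee_{x\in X}f(x)$. A {\em Kripke signature} is a nonempty subset of $\{\Box,\Diamond\}$. For $k=2$, we obtain the logic K.
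\end{eg}

\begin{eg}\label{egD}
Let $T$ be the functor $\mathcal D$ of discrete probability distributions, and call the elements of the support of $\sigma(s)$ the successors of $s$. The {\em probabilistic signature} consists of the threshold modalities
\[\mathbf M_\rho(f)(\mu)=\bigvee\{a\in A\mid \mu(\{x\mid f(x)\geq a\})>\rho\}\]
for rational $\rho\in[0,1]$. Note that $\mathbf M_0$ is the diamond of the successor relation.
\end{eg}

\subsection{Sizes of formulas and models}
\begin{defn}
The {\em size} $|\varphi|$ is the number of distinct subformulas of $\varphi$. Its {\em length} is the number of nodes of its syntax tree. We write $F_\Lambda(n)$ for the least number such that every satisfiable formula of size at most $n$ has a model with at most that many states.
\end{defn}
The proof of~\cite[Theorem~2]{ll} shows that $F_\Lambda(n)=O(k^n)$. Here and below, implicit constants may depend on the algebra and on the bound $r$ for the arities. Without such a bound, nothing more can be said.

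\begin{eg}
For $T=\mathcal P$ and $m\geq1$, let $\lambda_m(f_1,\ldots,f_m)(X)$ be $1$ if $\langle f_1,\ldots,f_m\rangle$ maps $X$ onto $A^m$, and $0$ otherwise. The formula $\lambda_m(p_1,\ldots,p_m)$ has size $m+1$, and its smallest model has $k^m$ states.
\end{eg}

Repeated doubling lets us assert a formula at many depths with few subformulas.

\begin{lem}[Doubling Lemma]
Let $\lambda$ be a unary lifting that preserves binary meets. For every formula $\theta$ and every $E\geq0$, there is a formula $\theta^{[E]}$ with the same values as $\bigwedge_{i=0}^E\lambda^i\theta$ such that
\[|\theta^{[E]}|\leq|\theta|+E+\lceil\log_2(E+1)\rceil.\]
The same holds with joins in place of meets.
\end{lem}
\pf Put $\theta^{[0]}=\theta$. For $E\geq1$, let $e=\lfloor E/2\rfloor$ and put $\theta^{[E]}=\theta^{[e]}\wedge\lambda^{E-e}\theta^{[e]}$. This has the required values because $E-e\leq e+1$. The step adds $E-e$ modal formulas and one conjunction, and there are $\lceil\log_2(E+1)\rceil$ steps.
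\epf

\section{Layered Filtration and Upper Bounds}\label{sec3}
Fix a formula $\varphi$ of size at most $n$. Call variables and modal formulas {\em prime}. An occurrence of a subformula has {\em depth} $d$ if it lies in the scope of exactly $d$ modalities. Let $P_d$ be the set of prime formulas with an occurrence of depth $d$ in $\varphi$, and put $w_d=|P_d|$. The sets $P_d$ may overlap. Let $h$ be the least $d\geq1$ with $P_d=\emptyset$.

\begin{lem}[Layering Lemma]
If $\varphi$ is satisfiable, then it has a model with at most $2+\sum_{0<d<h}k^{w_d}$ states.
\end{lem}
\pf Let $\varphi$ hold at $s_0$ in $\langle S,\sigma,V\rangle$. Let $\tp_d:S\to A^{P_d}$ record the values of the members of $P_d$. Define the {\em layers} $S_0=\{\tp_0(s_0)\}$ and $S_d=\tp_d[S]$ for $1\leq d\leq h$, and let $S'$ be their disjoint union. Since $S_0$ and $S_h$ are singletons, $S'$ has the required size. For $1\leq d\leq h$, we regard $\tp_d$ as a map $S\to S'$.

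For each $x\in S_d$, choose $\hat x\in S$ with $\tp_d(\hat x)=x$, and put
\[\sigma'(x)=T(\tp_{\min(d+1,h)})(\sigma(\hat x)),\qquad V'(p)(x)=V(p)(\hat x).\]
Write $\norm{\cdot}'$ for values in this model. We claim that $\norm{\psi}'(\tp_d(s))=\norm{\psi}(s)$ whenever $\psi$ occurs at depth $d$ and $\tp_d(s)\in S_d$.

We use downward induction on $d$. Since $\psi$ is a propositional combination of constants and members of $P_d$, it suffices to treat $\psi\in P_d$. Then $d<h$, and we may assume that $s=\hat x$ for $x=\tp_d(s)$. For a variable, the claim is the definition of $V'$. If $\psi=\lambda(\chi_1,\ldots,\chi_r)$, then $\norm{\chi_i}'\circ\tp_{d+1}=\norm{\chi_i}$ by the induction hypothesis, and the claim follows from naturality. In particular, $\varphi$ holds at the state in $S_0$.
\epf

Call a subformula {\em binary} if its main connective is $\vee$, $\wedge$, $\odot$ or $\to$. Let $c$ be the number of distinct binary subformulas of $\varphi$. The next lemma says that $P_d$ can be large only if $c+d$ is large, and that $c+d$ is then subtracted from the bound $n$.

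\begin{lem}[Width Lemma]
Let $0<d<h$.
\begin{enumerate}
\item $w_d\leq n-c-d$. In particular, $h\leq n$.
\item If all arities are at most $r$, where $r\geq2$, then $w_d\leq r^{c+d+1}$.
\item If all arities are at most $1$, then $w_d\leq x(1+\max(0,c-\lfloor\log_2x\rfloor))$, where $x=d+1$.
\end{enumerate}
\end{lem}
\pf (1) Each member of $P_{e+1}$ is a proper subformula of a member of $P_e$. Choose a longest member of each of $P_0,\ldots,P_d$. Their lengths strictly decrease, so the first $d$ of them are distinct prime formulas outside $P_d$. The $c$ binary subformulas are not prime.

For the other parts, let $c_e$ be the number of binary subformulas occurring at depth $e$. If all arities are at most $r$, then
\begin{equation}\label{rec}
w_0\leq1+c_0,\qquad w_{e+1}\leq rw_e+c_{e+1}.
\end{equation}
To see this, start with the set of the at most $rw_e$ arguments of members of $P_e$. Repeatedly replace a longest non-prime member by its immediate subformulas. The process ends with $P_{e+1}$. No formula is replaced twice, and only the replacement of a binary formula can enlarge the set, by one element. For $w_0$, start with $\{\varphi\}$.

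(2) By (\ref{rec}), $w_{e+1}+c\leq r(w_e+c)$. Hence $w_d\leq r^d(1+2c)\leq r^{c+d+1}$.

(3) List the binary subformulas as $\beta_1,\ldots,\beta_c$ by non-increasing length. A path from the root of the syntax tree to an occurrence of $\beta_i$ meets each of $\beta_1,\ldots,\beta_{i-1}$ at most once, and meets no other branching node before its end. It is therefore determined by a choice of left or right for each of these formulas. Thus $\beta_i$ has at most $2^{i-1}$ occurrences. With $a=\lfloor\log_2x\rfloor$, (\ref{rec}) gives
\[w_d\leq1+\sum_{e=0}^dc_e\leq1+\sum_{i=1}^c\min(2^{i-1},x)\leq2^a+x\max(0,c-a),\]
and $2^a\leq x$.
\epf

We now define
\[\gamma_1(n)=2\sqrt n+\tfrac12\log_2n,\qquad\gamma_r(n)=\log_rn\quad(r\geq2).\]

\begin{thm}\label{upper}
Let $r\geq1$, let $T$ be any set functor, and let all liftings in $\Lambda$ have arity at most $r$. Then $F_\Lambda(n)=O(k^{n-\gamma_r(n)})$.
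\end{thm}
\pf We may assume that $n$ is large. Put $W=n/2$ if $r\geq2$ and $W=n-3\sqrt n$ if $r=1$. In the Layering Lemma, the terms with $w_d\leq W$ contribute at most $nk^W=o(k^{n-\gamma_r(n)})$. We claim that
\[w_d>W\quad\mbox{implies}\quad c+d\geq\gamma_r(n)-17.\]
Given the claim, part (1) of the Width Lemma bounds the remaining terms by a geometric series with sum at most $2k^{n-\gamma_r(n)+17}$.

For $r\geq2$, part (2) gives $r^{c+d+1}>n/2$, so $c+d\geq\log_rn-2$.

For $r=1$, put $x=d+1$. Part (1) gives $c+d<3\sqrt n$, so $x$ and $c+1$ are less than $3\sqrt n+1$. Part (3) gives $w_d\leq x(c+1)$, so $x\geq\sqrt n/4$ for large $n$. Since $w_d>x$, the maximum in part (3) is positive. Therefore
\[c\geq\frac{w_d}{x}+\lfloor\log_2x\rfloor-1\geq\Big(\frac nx-12\Big)+\Big(\frac12\log_2n-3\Big)-1.\]
Adding $d=x-1$ and using $n/x+x\geq2\sqrt n$ proves the claim.
\epf

If formulas are measured by length, then even the base $k$ can be lowered for bounded arity. Let all arities be at most $r$, with $r\geq2$, and let $\varphi$ have length $n$. Its syntax tree has at most $(1-1/r)n+1$ leaves. Prime occurrences of the same depth are disjoint subtrees, so this number bounds every $w_d$. The Layering Lemma then gives $O(nk^{(1-1/r)n})$ states. All our lower bounds concern the number of distinct subformulas.

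\section{Kripke and Probabilistic Models}\label{sec4}
\subsection{The upper bound}
In Examples~\ref{egK} and~\ref{egD}, a state needs only linearly many successors (cf.~\cite{shallow,fhm}). Hence the first layers are small.

\begin{prop}\label{kupper}
If $\Lambda$ is a Kripke signature or the probabilistic signature, then $F_\Lambda(n)\leq2+nk^{n-n/(L+2)}$, where $L=\log_kn$.
\end{prop}
\pf In the model of the Layering Lemma, the successors of $x\in S_d$ lie in the finite set $S_{d+1}$ when $d<h$. We change $\sigma'(x)$ so that $x$ keeps at most $kn$ successors and the modal formulas in $P_d$ keep their values at $x$. There are at most $n-1$ such formulas.

For $\mathcal P$, keep one successor for each argument of these formulas and each value that the argument takes on $\sigma'(x)$. For $\mathcal D$, the values depend only on the probabilities of at most $k(n-1)$ sets. By Carath\'eodory's theorem, a distribution on at most $k(n-1)+1$ of the successors gives these sets the same probabilities.

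By downward induction on $d$, formulas occurring at depth $d$ keep their values on $S_d$. Now discard the states that are not reachable from $S_0$. For $0<d<h$, at most
\[\min((kn)^d,k^{w_d})\leq k^{\min(d(L+1),\,n-d)}\]
states of $S_d$ remain. The exponent is at most $n-n/(L+2)$, by its first entry if $d\leq n/(L+2)$ and by its second entry otherwise.
\epf

\subsection{The lower bound}
We first work with $\Box$ over $\mathcal P$. Our formula makes a path choose $m$ truth values at each of $D$ steps. Each value is written into a variable $p$, and the condition $p\leq\Box^\ell p$ passes it on every $\ell$ steps. A value may increase on the way. After step $D$, all stored values are read in $\ell$ further steps, and a checksum shows that none has increased.

Let $g,m,\ell$ be positive integers, and put
\[D=g\ell,\qquad E=D+\ell+1,\qquad N=mD.\]
Let $b$ be least with $2^b>\max(E,kN)$. Divide $\{1,\ldots,D\}$ into the intervals $I_u=\{(u-1)\ell+1,\ldots,u\ell\}$ for $1\leq u\leq g$. By extending the order of $A$ to a linear order, fix an order-preserving bijection $\nu:A\to\{0,\ldots,k-1\}$.

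We use variables $q_j$ and $p_{u,j}$ for $1\leq j\leq m$ and $1\leq u\leq g$, and write $q(s)=(q_1(s),\ldots,q_m(s))$. Another $2b$ variables $v$ encode, through the bits $\tau_1(v)$, a {\em clock} $t(s)$ and a {\em checksum} $z(s)$ in $\{0,\ldots,2^b-1\}$. Put
\[e(s)=\begin{cases}
\sum_j\nu(q_j(s))&\mbox{if }1\leq t(s)\leq D,\\
-\sum_{u,j}\nu(p_{u,j}(s))&\mbox{if }D<t(s)\leq D+\ell,\\
0&\mbox{otherwise.}
\end{cases}\]
A state $s$ is {\em correct} if it satisfies the following conditions.
\begin{itemize}
\item[(C1)] For each $a\in A^m$, some successor $s'$ of $s$ has $q(s')=a$.
\item[(C2)] For all $u,j$, if $t(s)\in I_u$, then $p_{u,j}(s)=q_j(s)$.
\item[(C3)] For all $u,j$, we have $p_{u,j}(s)\leq\norm{\Box^\ell p_{u,j}}(s)$.
\item[(C4)] Each successor $s'$ of $s$ has $t(s')\equiv t(s)+1$ and $z(s')\equiv z(s)+e(s)$ modulo $2^b$.
\item[(C5)] If $t(s)=E$, then $z(s)=0$.
\end{itemize}

\begin{lem}[Encoding Lemma]
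There is a formula $\varphi$ that holds at a state $s$ iff $t(s)=z(s)=0$ and all states reachable from $s$ in at most $E$ steps are correct, and such that
\[|\varphi|\leq(m+1)g\ell+\ell+O(k^m+g(m+b)).\]
\end{lem}
\pf We express correctness by a crisp formula $\theta$. We use the fact that a Boolean circuit with $G$ gates of fan-in at most two, applied to crisp formulas, adds only $O(G)$ distinct subformulas.

For (C1), take the conjunction of the formulas $\neg\Box\neg\bigwedge_j\tau_{a_j}(q_j)$ over $a\in A^m$. Bracket the inner conjunctions to the left, so that common prefixes give common subformulas. The size is $O(k+k^2+\cdots+k^m)=O(k^m)$.

For (C2), each $u$ needs two comparisons of the clock with constants and $m$ tests for equality of truth values. The size is $O(g(b+m))$.

For (C3), take the conjunction of the formulas $\tau_1(p_{u,j}\to\Box^\ell p_{u,j})$. It has $N$ modal subformulas and $O(gm)$ others.

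For (C4), the bits of $\nu(q_j)$ and $\nu(p_{u,j})$ are disjunctions of tests $\tau_a$. A balanced tree of adders sums $M$ numbers below $k$ with $O(M)$ gates, since level $i$ has at most $\lceil M/2^i\rceil$ adders on $i+O(1)$ bits. Hence the $2b$ bits of $t(s)+1$ and $z(s)+e(s)$ modulo $2^b$ are given by crisp formulas with $O(gm+b)$ subformulas in total. If $\beta$ gives the new bit for the variable $v$, we require
\[(\beta\to\Box\tau_1(v))\wedge(\neg\beta\to\Box\neg\tau_1(v)).\]

Condition (C5) and the condition $t=z=0$ have size $O(b)$. Thus $|\theta|\leq N+O(k^m+g(m+b))$. Let $\varphi$ be the conjunction of $t=z=0$ and $\theta^{[E]}$. By the Doubling Lemma, this adds $E+O(b)$ subformulas. Finally, $N+E=(m+1)g\ell+\ell+1$.
\epf

\begin{lem}[Checksum Lemma]
The formula $\varphi$ is satisfiable, and each of its models has at least $k^N$ states.
\end{lem}
\pf For $1\leq i\leq D$, let $u(i)$ be the index with $i\in I_{u(i)}$, and let $i^*$ be the element of $R=\{D+1,\ldots,D+\ell\}$ congruent to $i$ modulo $\ell$. The map $i\mapsto(u(i),i^*)$ is a bijection onto $\{1,\ldots,g\}\times R$.

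Consider a path $s_0,\ldots,s_E$ that starts with $t=z=0$ and obeys (C4). Then $t(s_i)=i$ for all $i$, and the bijection gives
\begin{equation}\label{sum}
z(s_E)\equiv\sum_{i=1}^D\sum_{j=1}^m\Big(\nu(q_j(s_i))-\nu(p_{u(i),j}(s_{i^*}))\Big)\pmod{2^b}.
\end{equation}

To satisfy $\varphi$, take as states all finite sequences over $A^m$. The successors of a sequence are its extensions by one entry. At $s=(a^1,\ldots,a^d)$, let $q(s)=a^d$, with an arbitrary value at the empty sequence. Define $t$ and $z$ by (C4), starting from $0$ at the empty sequence. For each $u$, let $i$ be the element of $I_u$ congruent to $d$ modulo $\ell$, and put
\begin{equation}\label{store}
p_{u,j}(s)=\begin{cases}a^i_j&\mbox{if }i\leq d,\\0&\mbox{otherwise.}\end{cases}
\end{equation}
At sequences of length at most $E$, conditions (C1), (C2) and (C4) are immediate. Condition (C3) holds because either $p_{u,j}(s)=0$ or $p_{u,j}$ has the same value at $s$ and at every extension of $s$ by $\ell$ entries. Condition (C5) holds because every term in (\ref{sum}) is $0$. So $\varphi$ holds at the empty sequence.

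Conversely, let $\varphi$ hold at $s_0$ in any model, and let $s_0,\ldots,s_E$ be any path. By (C2) and repeated use of (C3),
\[q_j(s_i)=p_{u(i),j}(s_i)\leq p_{u(i),j}(s_{i^*})\qquad(1\leq i\leq D).\]
So each of the $N$ terms in (\ref{sum}) lies between $-(k-1)$ and $0$. By (C5), their sum is divisible by $2^b>kN$. Hence every term is $0$, and since $\nu$ is injective,
\begin{equation}\label{read}
q_j(s_i)=p_{u(i),j}(s_{i^*})\qquad(1\leq i\leq D,\ 1\leq j\leq m).
\end{equation}
For each $\bar a=(a^1,\ldots,a^D)\in(A^m)^D$, use (C1) to choose a path $s_0,\ldots,s_D$ with $q(s_i)=a^i$ for $1\leq i\leq D$. Suppose that two of these paths end at the same state. By (C1), we can extend both by the same states $s_{D+1},\ldots,s_E$. The right-hand side of (\ref{read}) depends only on this extension, so the two paths belong to the same $\bar a$. Hence there are $k^{mD}=k^N$ distinct endpoints.
\epf

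\begin{thm}\label{kripke}
If $\Lambda$ is a Kripke signature or the probabilistic signature, then
\[\log_kF_\Lambda(n)=n-\frac{n}{\log_kn}+O\Big(\frac{n\log\log n}{\log^2n}\Big).\]
\end{thm}
\pf The upper bound follows from Proposition~\ref{kupper}. For the lower bound, suppose first that $\Box\in\Lambda$. For large $n$ and a constant $C>0$, put
\[L=\log_kn,\quad m=\lfloor L-2\log_kL\rfloor,\quad g=\lceil\sqrt n\,\rceil,\quad\ell=\Big\lfloor\frac{n-Cn/L^2}{(m+1)g}\Big\rfloor.\]
Then $k^m\leq n/L^2$, $\ell\leq\sqrt n$ and $b=O(\log n)$, independently of $C$. So we can choose $C$ such that the Encoding Lemma gives $|\varphi|\leq n$ for all large $n$. By the Checksum Lemma,
\[\log_kF_\Lambda(n)\geq mg\ell\geq n-\frac{n}{m+1}-\frac{Cn}{L^2}-mg\geq n-\frac nL-O\Big(\frac{n\log L}{L^2}\Big).\]

For $\Lambda=\{\Diamond\}$, we dualize the construction. In (C1) and (C4), the box has crisp arguments, and we replace it by $\neg\Diamond\neg$. We replace (C3) by $\norm{\Diamond^\ell p_{u,j}}(s)\leq p_{u,j}(s)$, and the value $0$ in (\ref{store}) by $1$. We replace $\theta^{[E]}$ by the negation of the formula that the Doubling Lemma gives for $\bigvee_{i=0}^E\Diamond^i\neg\theta$. The size estimate is unchanged. The terms in (\ref{sum}) now lie between $0$ and $k-1$, so they again all vanish.

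For the probabilistic signature, use the last formula with $\mathbf M_0$ in place of $\Diamond$. The successor relation of any of its models gives a Kripke model of the same size. The model of finite sequences becomes a $\mathcal D$-model with uniform distributions.
\epf

\section{Optimality for Bounded Arity}\label{sec5}
We now construct logics that match Theorem~\ref{upper}. We write $\pi_i$ for the $i$-th projection from a power of $A$. Since $k\geq2$, distinct indices give distinct projections. The functors below are sums of copies of the identity functor and of functors $X\mapsto X^\Omega$, which act on maps by composition. Each lifting depends on an argument $f$ only through $f(x)$ at $x\in X$, and only through $f\circ\delta$ at $\delta\in X^\Omega$. Hence all of them are natural.

\subsection{Unary modalities}
Let $\Omega=A^{\mathbb N}$ and $TX=X+X^\Omega$. Define unary liftings $\nx$ and $\heartsuit_i$, for $i\geq0$, as follows. At $x\in X$, each returns $f(x)$. At $\delta\in X^\Omega$, put
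\[\nx(f)(\delta)=0,\qquad\heartsuit_i(f)(\delta)=\begin{cases}1&\mbox{if }f\circ\delta=\pi_i,\\0&\mbox{otherwise.}\end{cases}\]
The lifting $\nx$ preserves binary meets, and $\neg\nx\top$ holds at $s$ iff $\sigma(s)$ lies in the second summand.

\begin{prop}\label{unary}
In this logic, for each $N\geq1$ there is a satisfiable formula of size at most $N+\gamma_1(N)+O(1)$ whose models all have at least $k^N$ states.
\end{prop}
\pf Put $\chi_0=p$ and $\chi_{i+1}=\heartsuit_i\chi_i$. Let $\ell=\lceil\sqrt N\,\rceil$ and $J=\{\min(j\ell,N)\mid1\leq j\leq\ell\}$. Using the Doubling Lemma for $\nx$, define
\[\theta=(\chi_1\to\neg\nx\top)\wedge\bigwedge_{j\in J}\chi_j,\qquad\varphi=\theta^{[\ell-1]}.\]
Then $|\varphi|\leq N+2\ell+\log_2\ell+O(1)=N+\gamma_1(N)+O(1)$.

To satisfy $\varphi$, take as states the elements of $\Omega$ and new states $s_0,\ldots,s_{\ell-1}$. For $a=(a_0,a_1,\ldots)\in\Omega$, let $\sigma(a)$ be the state $(a_1,a_2,\ldots)$ and let $p(a)=a_0$. Then $\norm{\chi_i}(a)=a_i$. Put $\sigma(s_t)=s_{t+1}$ for $t<\ell-1$, let $\sigma(s_{\ell-1})$ be the inclusion of $\Omega$, and let $p(s_t)=0$ for all $t$. Then $\norm{\chi_i}(s_t)$ is $1$ if $i+t\geq\ell$, and $0$ otherwise. All members of $J$ are at least $\ell$, so $\theta$ holds at every $s_t$. Thus $\varphi$ holds at $s_0$.

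Conversely, let $\varphi$ hold at $s_0$ in any model. Then there are states $s_1,\ldots,s_{\ell-1}$ with $\sigma(s_t)=s_{t+1}$ for $t<\ell-1$, and $\theta$ holds at each of $s_0,\ldots,s_{\ell-1}$. For $1\leq i\leq N$, choose $j\in J$ with $0\leq j-i\leq\ell-1$. Since $\chi_j$ holds at $s_{\ell-1-(j-i)}$, the formula $\chi_i$ holds at $s_{\ell-1}$. In particular $\chi_1$ holds there, so $\sigma(s_{\ell-1})$ is a map $\delta:\Omega\to S$. It follows that $\norm{\chi_i}\circ\delta=\pi_i$ for $0\leq i<N$. Hence the image of $\delta$ has at least $k^N$ elements.
\epf

With finitely many unary modalities, we can match the term $2\sqrt n$ up to a constant factor.

\begin{prop}\label{finite}
There is a signature $\Lambda$ of four unary liftings with $\log_kF_\Lambda(n)\geq n-O(\sqrt n)$.
\end{prop}
\pf Let $TX=X^\Omega$, and call the elements of the image of $\sigma(s)$ the successors of $s$. Let $\Box$ be the box of this relation. Define liftings $\mathsf{first}$, $\mathsf{proj}$ and $\mathsf{step}$ with values in $\{0,1\}$. They return $1$ at $\delta$ iff $f\circ\delta$ is, respectively, $\pi_1$, some $\pi_i$, or the pointwise implication $\pi_i\to\pi_{i+1}$ for some $i$. In the Encoding Lemma, replace the formula for (C1) by
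\[\mathsf{first}(q_1)\wedge\bigwedge_{j=1}^m\mathsf{proj}(q_j)\wedge\bigwedge_{j=1}^{m-1}\mathsf{step}(q_j\to q_{j+1}).\]
Evaluation on sequences of $0$s and $1$s shows that $\pi_j\to\pi_{j'}$ equals $\pi_i\to\pi_{i+1}$ only if $(j,j')=(i,i+1)$. So the new formula holds at $s$ iff $\norm{q_j}\circ\sigma(s)=\pi_j$ for all $j$, and this implies (C1). It holds in the model of finite sequences if $\sigma(s)(a)$ is the extension of $s$ by the entry $(a_1,\ldots,a_m)$. Hence the Checksum Lemma still applies, and the term $k^m$ disappears from the size estimate.

Take $g=1$, $m=\lceil\sqrt n\,\rceil$ and $\ell=m-C$. The size is at most $m^2-Cm+O(m)$, with an implicit constant independent of $C$. For a suitable integer $C$ and all large $n$, this is at most $n$, while $N=m\ell\geq n-O(\sqrt n)$.
\epf

\subsection{Modalities of higher arity}
Fix $r\geq2$. We arrange the subformulas in a tree of logarithmic height, so that a short prefix makes all of them hold at one state. The formulas at the leaves then prevent different nodes from being interpreted by the same projection.

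For each positive multiple $N$ of $r$, let $B_N$ be the ordered tree with $N+1$ nodes that is filled level by level, from left to right, with exactly $r$ children for each inner node. Its height is at most $\log_rN+1$. Number its nodes $0,\ldots,N$ in preorder. A {\em family} is the ordered list of children of an inner node, and a node is {\em youngest} if it is last in its family. If $y$ is youngest, then $y-1$ is a leaf, namely the last node in the subtree of the preceding sibling. The node $N$ is a youngest leaf.

Give each node $i<N$ an {\em instruction}, which consists of a symbol and a list of nodes greater than $i$:
\begin{itemize}
\item an inner node with children $i_1,\ldots,i_r$ has the instruction $\mathsf{fam}(i_1,\ldots,i_r)$;
\item a leaf $i\leq N-2$ has the instruction $\mathsf{link}(i+1,i+2)$;
\item the leaf $N-1$ has the instruction $\mathsf{end}(N)$.
\end{itemize}
Distinct nodes of $B_N$ have distinct instructions. Put $\Omega_N=A^{\{0,\ldots,N\}}$ and
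\[TX=X+\coprod_N\big(\Omega_N\times X^{\Omega_N}\big).\]
The signature consists of $\mathsf{fam}$, $\mathsf{link}$, $\mathsf{end}$ and $\mathsf{next}$, of arities $r$, $2$, $1$ and $2$. At $x\in X$, each returns the meet of the values of its arguments at $x$. At $(N,a,\delta)$, the lifting $\mathsf{next}$ returns $0$. For each of the other three liftings $\lambda$, we put
\[\lambda(f_1,\ldots,f_e)(N,a,\delta)=a_i\]
if a node $i$ of $B_N$ has an instruction $\lambda(i_1,\ldots,i_e)$ with $f_j\circ\delta=\pi_{i_j}$ for all $j$. There is at most one such node. If there is none, the value is $0$.

\begin{prop}\label{polyadic}
In this logic, for each positive multiple $N$ of $r$ there is a satisfiable formula of size at most $N+\log_rN+O(1)$ whose models all have at least $k^N$ states.
\end{prop}
\pf Put $\chi_N=p$. By downward recursion, put $\chi_i=\lambda(\chi_{i_1},\ldots,\chi_{i_e})$ if node $i$ of $B_N$ has the instruction $\lambda(i_1,\ldots,i_e)$. Let $H$ be the height of $B_N$, and define
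\[\psi_0=\neg\mathsf{next}(\top,\top),\qquad\psi_{j+1}=\mathsf{next}(\psi_j,\chi_0),\qquad\varphi=\psi_{H+1}.\]
Then $|\varphi|\leq N+H+O(1)$.

To satisfy $\varphi$, take as states the elements of $\Omega_N$ and new states $s_0,\ldots,s_H$. For $a\in\Omega_N$, put $p(a)=a_N$ and $\sigma(a)=(N,a,\iota)$, where $\iota$ is the inclusion of $\Omega_N$. Downward induction on $i$ gives $\norm{\chi_i}(a)=a_i$. Let $s_{H+1}=(1,\ldots,1)\in\Omega_N$. For $t\leq H$, put $\sigma(s_t)=s_{t+1}$ and $p(s_t)=1$. Every $\chi_i$ holds at $s_{H+1}$, and hence at every $s_t$. So $\varphi$ holds at $s_0$.

Conversely, let $\varphi$ hold at $s_0$ in any model. Then there are states $s_1,\ldots,s_{H+1}$ at which $\chi_0$ holds, with $\sigma(s_t)=s_{t+1}$ for $t\leq H$ and $\sigma(s_{H+1})=(N',a,\delta)$ for some $N'$, $a$ and $\delta$. Let $i$ be a node of $B_N$ at distance $d$ from the root. Since $\chi_0$ holds at $s_{H+1-d}$, following the branch to $i$ shows that $\chi_i$ holds at $s_{H+1}$.

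Each node $i\geq1$ belongs to a family. By the definition of $\mathsf{fam}$, we therefore have $\norm{\chi_i}\circ\delta=\pi_{\eta(i)}$ for a unique node $\eta(i)$ of $B_{N'}$. The three kinds of instruction give the following properties.
\begin{itemize}
\item[(a)] $\eta$ maps each family of $B_N$ onto a family of $B_{N'}$, preserving positions.
\item[(b)] If $y<N$ is youngest, then $\eta(y+1)=\eta(y)+1$. This comes from the instruction of the leaf $y-1$.
\item[(c)] $\eta(N)=N'$.
\end{itemize}
We claim that $\eta$ is injective. Otherwise, choose $i<j$ with $\eta(i)=\eta(j)$ and $i$ as large as possible. By (a), $i$ and $j$ have the same position in their families. If they are not youngest, then their next siblings are distinct, are greater than $i$, and have the same image. If they are youngest, then $\eta(i)<N'$ by (b), so $j<N$ by (c), and then $\eta(i+1)=\eta(j+1)$ by (b). Both cases contradict the choice of $i$.

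Thus $\norm{\chi_1}\circ\delta,\ldots,\norm{\chi_N}\circ\delta$ are distinct projections, and together they take every value in $A^N$. Hence the image of $\delta$ has at least $k^N$ elements.
\epf

\begin{thm}\label{optimal}
For every $r\geq1$, there are a set functor and a signature $\Lambda$ with arities at most $r$ such that
\[F_\Lambda(n)=\Theta(k^{n-\gamma_r(n)}).\]
The signature is finite if $r\geq2$ and countable if $r=1$. There is also a finite unary signature with $\log_kF_\Lambda(n)=n-\Theta(\sqrt n)$.
\end{thm}
\pf The upper bounds follow from Theorem~\ref{upper}. For some constant $C\geq0$ and every positive multiple $N$ of $r$, Propositions~\ref{unary} and~\ref{polyadic} give a satisfiable formula of size at most $N+\gamma_r(N)+C$ that needs $k^N$ states. For large $n$, take the largest such $N$ with $N\leq n-\gamma_r(n)-C$. Since $\gamma_r$ is increasing, the formula has size at most $n$. Hence $F_\Lambda(n)\geq k^{n-\gamma_r(n)-C-r}$. The last lower bound is Proposition~\ref{finite}.
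\epf

\section{Concluding Remarks}\label{sec6}
We have shown that, as a function of the number of distinct subformulas, the bound $O(k^n)$ of Lin and Liau has the optimal base but is not attained by any logic of bounded arity. For arity at most $r$, the best general improvement is a factor of order $k^{\gamma_r(n)}$. For crisp Kripke frames and for probabilistic thresholds, the factor is $k^{(1+o(1))n/\log_kn}$.

Three questions remain open. First, our upper bound in Theorem~\ref{kripke} has an error term $O(n/\log^2n)$, while our lower bound has an extra factor $\log\log n$. We do not know which is correct. Second, we do not know whether a finite unary signature can attain the constant $2$ in the term $2\sqrt n$. Third, the lower bound for Kripke models uses the operations $\tau_a$ to compute the checksum, whereas the upper bounds do not use them. It would be interesting to determine the optimal base for Kripke models over finite FL$_{ew}$-algebras in which these operations are not definable.

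\end{document}
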